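\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\pto}{\xrightarrow{P}}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{A short proof of the oracle property of the graph fused lasso\\ for extreme value models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shape parameter of the generalized Pareto distribution (GPD) governs the heaviness of a tail.
Yoshida, Momoki and Kawano group the shape parameters of clustered data by a graph fused lasso.
Their main theorem states that the oracle estimator is a strict local minimizer of the penalized loss with probability tending to one.
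We give a short proof, in which two lemmas about a single cluster are combined by one convexity inequality.
The proof needs no limit distribution and no assumption on the dependence between clusters, and it shows that the oracle estimator is in fact the unique global minimizer.
The printed theorem omits conditions on the tuning parameter that its original proof uses, and it is false without them.
We state these conditions and show that they cannot be dropped.
\end{abstract}

\section{INTRODUCTION}

Risk assessment often requires estimating the tail of a distribution from few observations.
Extreme value theory (EVT) suggests fitting the generalized Pareto distribution (GPD) to the excesses over a high threshold.
The resulting maximum likelihood estimator was analyzed by Smith (1987) and Drees et al.\ (2004).
When data are recorded in many clusters, such as weather stations, precision can be gained by pooling clusters with similar tails (Hosking and Wallis 1997).

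Yoshida et al.\ (2026), hereafter YMK, choose the clusters to be pooled by a fused lasso penalty (Tibshirani et al.\ 2005) on the shape parameters, with adaptive weights on the edges of a given graph.
Their main result, Theorem 2, is that the oracle estimator is a strict local minimizer of the penalized loss.
Unless stated otherwise, we refer to the February 2026 version of that paper.
Its proof has the pattern of Ke et al.\ (2015).
It starts from the asymptotic normality of the pooled estimator, projects a candidate parameter onto the oracle space, and controls the effect of the projection by two Taylor expansions on nested neighborhoods with a tuned radius.

Our proof dispenses with these steps.
Near the true parameter, the negative log-likelihood lies above its tangent plane at the oracle estimator.
The slopes of this plane sum to zero on each group of fused clusters, so the penalty dominates the linear term.
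Away from the true parameter, the negative log-likelihood alone is already too large.
All the probability theory then concerns one cluster at a time.
We obtain it from an integral formula for the GPD likelihood, which treats positive, zero and negative shapes together and reduces the score and the Hessian to three sample means.
We use no result of YMK and no existing theory of the GPD likelihood.
From EVT we use only the standard uniform form of the second-order condition.

Several ingredients have precedents.
The tangent plane comparison is that of Fan et al.\ (2014), who treated convex losses with coordinate-wise penalties.
Viallon et al.\ (2016) proved oracle properties of the adaptive fused lasso on a graph for generalized linear models.
For a threshold given by an order statistic, local concavity of the GPD log-likelihood was shown by Einmahl et al.\ (2022), and counterparts of both of our lemmas were proved by Dombry et al.\ (2023, Proposition 2.1 and Theorem 2.4).
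Writing the likelihood through the ratio of shape to scale is a familiar device (e.g., Grimshaw 1993).
Our quantile representation follows Drees et al.\ (2004), and our compactness argument follows Wald (1949).
The contribution here is a short and complete route from the second-order condition to the oracle property.

One qualification is necessary.
Theorem 2 of YMK is false as printed, because its only requirement on the tuning parameter amounts to $n\lambda\to\infty$.
The original proof uses further properties of $\lambda$, and it multiplies the penalty by $n\lambda$ where the definition of the loss has $\lambda$.
We prove the theorem under assumptions no stronger than those used in that proof, and we show by an example that the additional restrictions on the tuning parameter are needed.

Section 2 recalls the GPD and the second-order condition.
Section 3 describes the grouping method.
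The results are stated in Section 4 and discussed in Section 5.
The lemmas and all proofs are in the Appendix.

\section{GENERALIZED PARETO DISTRIBUTION}

In the parameterization of YMK, the GPD with shape $\gamma>-1/2$ and scale $\sigma>0$ has density
\[
h(y\mid\gamma,\sigma)=\frac{\gamma+1}{\sigma}\left(1+\frac{\gamma(\gamma+1)}{\sigma}y\right)_+^{-1/\gamma-1},\qquad y>0,
\]
where $x_+=\max\{x,0\}$.
Expressions at $\gamma=0$ are defined by continuity, and $1/0=-\log 0=\infty$.

For a distribution function $F$, put $U(t)=\inf\{x:1-F(x)\le 1/t\}$.
The second-order condition with shape $\gamma$ requires a number $\rho\le0$, a function $\xi>0$ and a function $A$ of constant sign with $A(t)\to0$ such that
\begin{equation}
\lim_{t\to\infty}\frac{1}{A(t)}\left\{\frac{U(tx)-U(t)}{\xi(t)}-\frac{x^\gamma-1}{\gamma}\right\}
=\int_1^x s^{\gamma-1}\int_1^s r^{\rho-1}\,dr\,ds,\qquad x>0. \label{SO}
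\end{equation}
YMK assume the equivalent condition on $1-F$ from Theorem 2.3.8 of de Haan and Ferreira (2006), whose rate function is $\alpha(w)=A(1/\{1-F(w)\})$.

We use the following uniform version of (\ref{SO}) (Drees 1998; de Haan and Ferreira 2006, Theorem 2.3.6).
There are functions $b>0$ and $A_0=O(|A|)$ such that, for every $\epsilon>0$, all large $t$ and all $x\ge1$,
\[
\left|\frac{1}{A_0(t)}\left\{\frac{U(tx)-U(t)}{b(t)}-\frac{x^\gamma-1}{\gamma}\right\}-\Psi(x)\right|\le\epsilon x^{\gamma+\rho+\epsilon}.
\]
Here $\Psi(x)$ equals $\int_1^x s^{\gamma+\rho-1}ds$ if $\rho<0$, $\gamma^{-1}x^\gamma\log x$ if $\rho=0\ne\gamma$, and $(\log x)^2/2$ if $\rho=\gamma=0$.
We need only the consequence that, for all large $t$,
\begin{equation}
\left|\frac{U(tx)-U(t)}{b(t)}-\frac{x^\gamma-1}{\gamma}\right|\le C_\epsilon|A(t)|\,x^{\gamma_++\epsilon},\qquad x\ge1. \label{Drees}
\end{equation}
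An exact GPD satisfies (\ref{Drees}) with $A=\alpha=0$, and this case is allowed throughout.

\section{GROUPING METHOD}

\subsection{Clustered data}

The data are $n$ observations $(X_{i1},\ldots,X_{iJ})$ from a fixed $J$-variate distribution.
For each cluster $j$, the variables $X_{1j},\ldots,X_{nj}$ are i.i.d.\ with a distribution function $F_j$ that satisfies the second-order condition with shape $\gamma_{0,j}$ and rate function $\alpha_j$.
The dependence between clusters is arbitrary.
Given nonrandom thresholds $w_j=w_{j,n}$, put $Y_{ij}=X_{ij}-w_j$ and $n_j=\sum_{i}I(Y_{ij}>0)$.
The negative log-likelihood is
\[
\ell(\bg,\bs)=\sum_{j=1}^J\ell_j(\gamma_j,\sigma_j),\qquad
\ell_j(\gamma_j,\sigma_j)=-\sum_{i:Y_{ij}>0}\log h(Y_{ij}\mid\gamma_j,\sigma_j).
\]
YMK do not specify the parameter space.
We minimize over $\gamma_j\in[\gamma_*,\gamma^*]$ and $\sigma_j>0$, where $\gamma_*,\gamma^*$ are any constants satisfying (C1) below.
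The cluster-wise estimator $(\tilde\bg,\tilde\bs)$ is the minimizer of $\ell$.

\subsection{Graph fused lasso penalization}

Let $G=(V,E)$ be a fixed undirected graph on $V=\{1,\ldots,J\}$.
The penalized loss is
\begin{equation}
\ell_F(\bg,\bs)=\ell(\bg,\bs)+\kappa\sum_{(j,k)\in E}v_{j,k}|\gamma_j-\gamma_k|,\qquad
v_{j,k}=p_{\lambda,a}(|\tilde\gamma_j-\tilde\gamma_k|). \label{loss}
\end{equation}
Here $a>0$ is a constant, while $\lambda>0$ and $\kappa>0$ depend on $n$.
The standard weights are $p_{\lambda,a}(t)=\min\{1,(a-t/\lambda)_+/(a-1)\}$ with $a>2$, from SCAD (Fan and Li 2001), and $p_{\lambda,a}(t)=\{1-t/(a\lambda)\}_+$, from MCP (Zhang 2010).

We leave the multiplier $\kappa$ free because three choices occur.
YMK define the loss with $\kappa=\lambda$ and prove their theorem with $\kappa=n\lambda$.
A later version of their paper divides $\ell$ by $\bar n=J^{-1}\sum_jn_j$, which amounts to $\kappa=\bar n\lambda$.

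\section{ASYMPTOTIC THEORY}

\subsection{General conditions}

The first four conditions are those of YMK, except that all shapes may coincide.
\begin{itemize}
\item[(C1)] $-1/2<\gamma_*<\gamma_{0,j}<\gamma^*<\infty$ for every $j$.
\item[(C2)] For every $j$, $w_j$ tends to the upper endpoint of $F_j$, $n_j\pto\infty$ and $n_j/n\pto0$.
\item[(C3)] The constant $\delta>0$ satisfies $|\gamma_{0,j}-\gamma_{0,k}|>\delta$ whenever $\gamma_{0,j}\ne\gamma_{0,k}$.
\item[(C4)] $p_{\lambda,a}$ is nonincreasing on $[0,\infty)$, tends to $1$ at $0+$, and vanishes on $[a\lambda,\infty)$.
\end{itemize}
The next condition contains what the printed theorem omits.
Call cluster $j$ \emph{linked} if it has a neighbor $k$ in $G$ with $\gamma_{0,k}=\gamma_{0,j}$.
\begin{itemize}
\item[(C5)]
\begin{itemize}
\item[(i)] $p_{\lambda,a}(a_1\lambda)\ge a_0$ for some constants $a_0,a_1>0$.
\item[(ii)] $a\lambda\le\delta$ for all large $n$.
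\item[(iii)] $\lambda n_j^{1/2}\pto\infty$ for every linked $j$.
\item[(iv)] $\kappa n_j^{-1/2}\pto\infty$ for every linked $j$.
\end{itemize}
\end{itemize}
Part (i) follows from (C4) whenever the weight is a fixed function of $t/\lambda$, as for SCAD and MCP.
The proof in YMK uses (i), (ii) and (iii) in the forms $p_{\lambda,a}(\lambda)>a_0$, $a\lambda<\delta/2$ and $O(n_j^{-1/2})<\lambda$.
Part (iv) follows from (iii) when $\kappa=n\lambda$ or $\kappa=\bar n\lambda$, since then $\kappa\ge n_j\lambda/J$.

\subsection{Oracle estimator}

Let $E_0=\{(j,k)\in E:\gamma_{0,j}=\gamma_{0,k}\}$ be the set of correctly specified edges.
We call the connected components of $(V,E_0)$ \emph{blocks}.
They are the sets ${\cal B}_{k,\ell}$ of YMK.
The oracle estimator $(\hat\bg_{\rm oracle},\hat\bs_{\rm oracle})$ minimizes $\ell$ subject to $\bg$ being constant on each block.

\subsection{Graph fused lasso estimator}

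\begin{theorem}\label{main}
Suppose that {\rm (C1)--(C5)} hold and that $n_j^{1/2}\alpha_j(w_j)=O_P(1)$ for every $j$.
Then, with probability tending to one, the cluster-wise and oracle estimators exist and are unique, and
\[
\ell_F(\bg,\bs)>\ell_F(\hat\bg_{\rm oracle},\hat\bs_{\rm oracle})
\quad\text{for all }(\bg,\bs)\ne(\hat\bg_{\rm oracle},\hat\bs_{\rm oracle})
\]
in the parameter space.
The oracle estimator is an interior point of this space, and hence a strict local minimizer of $\ell_F$.
\end{theorem}

With $\kappa=n\lambda$, the last sentence is the conclusion of Theorem 2 of YMK.
Their bias condition, $(\sum_{j\in{\cal B}}n_j)^{1/2}\max_{j\in{\cal B}}|\alpha_j(w_j)|\to0$ for every block ${\cal B}$, implies ours.
Their two printed conditions on $\lambda$ are $n\lambda\to\infty$ and $\max_{\cal B}|{\cal B}|/(n\lambda)\to0$, which coincide because $|{\cal B}|\le J$.
The next result shows that they cannot replace (C5).

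\begin{proposition}\label{necessity}
Let $J=3$, $E=\{(1,2),(2,3)\}$ and $\gamma_{0,1}=\gamma_{0,2}\ne\gamma_{0,3}$, and let the clusters be independent.
Suppose that {\rm (C1)} and {\rm (C2)} hold, and that $n_j/m_n\pto1$ and $m_n^{1/2}\alpha_j(w_j)\to0$ for a nonrandom sequence $m_n$ and every $j$.
Use the SCAD or MCP weight with nonrandom $\lambda$ and $\kappa$.
If the oracle estimator is a local minimizer of $\ell_F$ with probability tending to one, then
\[
\limsup_{n\to\infty}a\lambda\le|\gamma_{0,2}-\gamma_{0,3}|,\qquad
\lambda m_n^{1/2}\to\infty,\qquad \kappa m_n^{-1/2}\to\infty .
\]
\end{proposition}

In this example, (iii) and (iv) are therefore necessary, and so is (ii) apart from a boundary case.
If $\kappa=\lambda$, the first and third requirements are incompatible, so the printed conclusion fails for every sequence $\lambda$.
If $\kappa=n\lambda$, the choice $\lambda=n^{-1/2}$ satisfies the printed conditions but violates the second requirement.

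\section{DISCUSSION}

The oracle property rests on a comparison of two slopes.
At the oracle estimator, the likelihood of cluster $j$ has slope $O_P(n_j^{1/2})$, whereas splitting a block raises the penalty with slope at least $a_0\kappa$.
The bounds on the likelihood involve only marginal distributions, which is why the dependence between clusters plays no role.

The estimators are sometimes defined instead as $n_j^{1/2}$-consistent solutions of their likelihood equations.
By the strict convexity that follows from Lemma \ref{local}, such solutions agree with our minimizers with probability tending to one, so Theorem \ref{main} covers this convention as well.
For such solutions, strict local minimality needs only Lemma \ref{local} and Steps 2 and 3 of the proof.
Lemma \ref{global} serves to locate the global minimizers.

The later version of YMK assumes uniform convergence of the observed information near the true parameter.
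Lemma \ref{local} derives this convergence from the second-order condition.
Letting $J$ grow with $n$ would require assumptions that are uniform in $j$, and we have not considered this.

\section*{APPENDIX}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

We write ``w.h.p.'' for ``with probability tending to one'', and $C$ for constants that may change from line to line.
Let $t_j=1/\{1-F_j(w_j)\}$, which tends to infinity by (C2), and let $b_j$ be the function in (\ref{Drees}) for $F_j$.
We use the coordinates
\[
\theta_j=(\gamma_j,\beta_j)\in\Theta=[\gamma_*,\gamma^*]\times(0,\infty),\qquad
\beta_j=(1+\gamma_j)\,b_j(t_j)/\sigma_j,
\]
and put $\theta_{0,j}=(\gamma_{0,j},1)$.
This smooth change of coordinates affects neither the penalty nor the oracle constraint.
Both lemmas assume only (C1), (C2) and $n_j^{1/2}\alpha_j(w_j)=O_P(1)$.

\begin{lemma}\label{local}
We have $\nabla\ell_j(\theta_{0,j})=O_P(n_j^{1/2})$.
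There is a positive definite matrix ${\cal I}_j$ such that, for every $R>0$, $\ell_j$ is w.h.p.\ finite and smooth on the disc $|\theta_j-\theta_{0,j}|\le Rn_j^{-1/2}$, and $n_j^{-1}\nabla^2\ell_j\pto{\cal I}_j$ uniformly on this disc.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{local}]
Drop the index $j$ and write $m=n_j$, $b=b(t)$ and $\alpha=A(t)$.
Define
\[
z(s)=\int_0^se^{\gamma_0r}dr,\qquad q(s)=e^{-\gamma_0s}z(s)=\int_0^se^{-\gamma_0r}dr .
\]
Fix $\tau$ with $(-\gamma_0)_+<\tau<1/2$, so that $0\le q(s)\le e^{\tau s}/\tau$ for $s\ge0$.

\emph{The data.}
The $m$ positive excesses can be represented as $Y_i=U(te^{W_i})-w$, where $W_1,W_2,\ldots$ are i.i.d.\ standard exponential and independent of $m$.
The variables $V_i=e^{\tau W_i}$ have a finite second moment, so $\max_{i\le m}V_i=o_P(m^{1/2})$.
Since $U(t)\le w\le U(t+)$, applying (\ref{Drees}) with $\epsilon=\tau-(-\gamma_0)_+$, at $x=e^{W_i}$ and as $x\downarrow1$, gives
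\[
Y_i/b=z(W_i)+e^{\gamma_0W_i}\eta_i,\qquad|\eta_i|\le C|\alpha|V_i .
\]
In particular $\max_i|\eta_i|=o_P(1)$.
Put $T_i=W_i+z^{-1}(\eta_i)$.
From $z(s+r)=z(s)+e^{\gamma_0s}z(r)$ and $z'(0)=1$ we obtain, w.h.p.,
\begin{equation}
Y_i=b\,z(T_i),\qquad|T_i-W_i|\le C|\alpha|V_i,\qquad\max_{i\le m}|T_i-W_i|=o_P(1). \label{coupling}
\end{equation}

Let $\nu$ be the measure on $(0,\infty)$ with density $m^{-1}\#\{i:T_i>s\}$.
For $r=0,1,2$, put
\[
\hat\mu_r=\int q^r\,d\nu=\frac1m\sum_{i=1}^m\int_0^{T_i}q(s)^r\,ds,\qquad
\mu_r=\int_0^\infty q(s)^re^{-s}\,ds .
\]
Integration by parts gives $\mu_0=1$, $\mu_1=1/(1+\gamma_0)$ and $\mu_2=2/\{(1+\gamma_0)(1+2\gamma_0)\}$.
By (\ref{coupling}), replacing each $T_i$ by $W_i$ changes $\hat\mu_r$ by at most $C|\alpha|m^{-1}\sum_iV_i^{r+1}$.
This is $O_P(|\alpha|)$ for $r\le1$, and $O_P(|\alpha|\max_iV_i)=o_P(1)$ for $r=2$.
After the replacement the summands are i.i.d.\ with mean $\mu_r$, and for $r\le1$ they are at most $CV_i$ and so have finite variance.
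Hence
\begin{equation}
\hat\mu_0=\mu_0+O_P(m^{-1/2}),\qquad\hat\mu_1=\mu_1+O_P(m^{-1/2}),\qquad\hat\mu_2=\mu_2+o_P(1). \label{moments}
\end{equation}

\emph{The likelihood.}
For every sign of $\gamma$, both inside and outside the support,
\[
-\log h(y\mid\gamma,\sigma)=\log b-\log\beta+(1+\gamma)\int_0^{\beta y/b}\frac{dx}{(1+\gamma x)_+}.
\]
Substitute $x=\beta z(s)$ and put $u=\gamma\beta-\gamma_0$, so that $1+\gamma x=e^{\gamma_0s}\{1+uq(s)\}$.
Averaging over the excesses gives
\begin{equation}
f(\theta):=\frac{\ell_j(\theta)}{m}-\log b=-\log\beta+(1+\gamma)\beta M(u),\qquad
M(u)=\int\frac{d\nu}{(1+uq)_+}. \label{formula}
\end{equation}

\emph{The derivatives.}
On the disc $|u|\le Cm^{-1/2}$, and on the support of $\nu$ we have $q\le C\max_iV_i$ w.h.p.
Thus $uq=o_P(1)$ uniformly.
So $M$ is w.h.p.\ smooth there and, uniformly,
\[
M^{(r)}(u)=(-1)^rr!\int\frac{q^r\,d\nu}{(1+uq)^{r+1}}=(-1)^rr!\,\hat\mu_r\{1+o_P(1)\},\qquad r=0,1,2 .
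\]
Differentiating (\ref{formula}) gives
\begin{equation}
\nabla f(\theta_0)=
\begin{pmatrix}\hat\mu_0-(1+\gamma_0)\hat\mu_1\\ (1+\gamma_0)(\hat\mu_0-\gamma_0\hat\mu_1)-1\end{pmatrix}. \label{score}
\end{equation}
This vanishes when $(\hat\mu_0,\hat\mu_1)=(\mu_0,\mu_1)$, so it is $O_P(m^{-1/2})$ by (\ref{moments}).
The second derivatives are
\begin{align*}
f_{\gamma\gamma}&=2\beta^2M'+(1+\gamma)\beta^3M'',\\
f_{\gamma\beta}&=M+(2+3\gamma)\beta M'+\gamma(1+\gamma)\beta^2M'',\\
f_{\beta\beta}&=\beta^{-2}+\gamma(1+\gamma)(2M'+\gamma\beta M'').
\end{align*}
They are continuous functions of $(\theta,M,M',M'')$.
At $(\theta_0,\mu_0,-\mu_1,2\mu_2)$ they form the matrix
\[
{\cal I}=\frac{1}{(1+\gamma_0)(1+2\gamma_0)}\begin{pmatrix}2&-1\\-1&1+\gamma_0\end{pmatrix},
\]
which is positive definite because $\gamma_0>-1/2$.
\end{proof}

\begin{lemma}\label{global}
There are a constant $c>0$ and a nonnegative $S_j=O_P(1)$ such that, w.h.p.,
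\[
\ell_j(\theta_j)-\ell_j(\theta_{0,j})\ge c\,n_j\min\{|\theta_j-\theta_{0,j}|^2,1\}-S_j\qquad\text{for all }\theta_j\in\Theta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{global}]
We keep the notation above.
By (\ref{coupling}) and the Glivenko--Cantelli theorem, the density of $\nu$ tends uniformly to $e^{-s}$ in probability.
So, for each fixed $N\ge2$, w.h.p.\ $\nu\ge\nu_N$, where $\nu_N$ has density $(1-1/N)e^{-s}I(s\le N)$.

\emph{Near $\theta_0$.}
Given $\epsilon>0$, choose $N$ with $\int q^2d\nu_N>\mu_2-\epsilon$.
The identity $1/(1+x)_+=1-x+x^2/(1+x)_+$ shows that, w.h.p., for all $u$ in a fixed neighborhood of $0$,
\[
M(u)\ge\hat\mu_0-\hat\mu_1u+u^2\int\frac{q^2\,d\nu_N}{(1+uq)_+}\ge\hat\mu_0-\hat\mu_1u+(\mu_2-\epsilon)u^2 .
\]
Replacing $M$ by this quadratic in (\ref{formula}) gives a lower bound for $f$ with the same value and gradient at $\theta_0$.
By the continuity noted above, for small enough constants $\epsilon,d,c>0$ the Hessian of this lower bound w.h.p.\ has eigenvalues at least $4c$ on $|\theta-\theta_0|\le d$.
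On that disc,
\[
f(\theta)-f(\theta_0)\ge2c|\theta-\theta_0|^2-|\nabla f(\theta_0)||\theta-\theta_0|\ge c|\theta-\theta_0|^2-S_j/m,
\]
where $S_j=m|\nabla f(\theta_0)|^2/(4c)=O_P(1)$.

\emph{Away from $\theta_0$.}
Define $f_N$ and $f_\infty$ by the right side of (\ref{formula}), with $\nu_N$ and $e^{-s}ds$ in place of $\nu$.
These functions are nonrandom, $f_N\uparrow f_\infty$, and $f_N$ is lower semicontinuous by Fatou's lemma.
The difference $f_\infty(\theta)-f_\infty(\theta_0)$ is the Kullback--Leibler divergence between the GPDs with parameters $\theta_0$ and $\theta$, so it is positive for $\theta\ne\theta_0$.
Hence the closed subsets
\[
K_N=\{\theta\in\Theta:|\theta-\theta_0|\ge d,\ f_N(\theta)\le f_\infty(\theta_0)+1/N\}
\]
of $\Theta$ decrease to the empty set.

These sets are compact for large $N$.
Indeed, $f_N\ge-\log\beta$ keeps $\beta$ away from $0$.
For large $\beta$, put $\Gamma=\max\{\gamma^*,1\}$ and note that $(1+\gamma)/(1+\gamma x)_+\ge(1+\Gamma)/(1+\Gamma x)$ for $x\ge1$.
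The density of $\nu_N$ is at least $(1-1/N)^2$ on $(0,1/N]$, so returning to $x=\beta z(s)$ gives
\[
f_N(\theta)\ge-\log\beta+(1-1/N)^2\int_1^{\beta z(1/N)}\frac{1+\Gamma}{1+\Gamma x}\,dx .
\]
The right side tends to infinity with $\beta$ once $(1-1/N)^2(1+1/\Gamma)>1$.

It follows that some $K_N$ is empty.
Since $f\ge f_N$ w.h.p.\ and $f(\theta_0)=(1+\gamma_0)\hat\mu_0\pto f_\infty(\theta_0)$, we have w.h.p.\ $f(\theta)-f(\theta_0)\ge1/(2N)$ whenever $|\theta-\theta_0|\ge d$.
Replacing $c$ by $\min\{c,1/(2N)\}$, with $S_j$ unchanged, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\bt=(\theta_1,\ldots,\theta_J)$, and take one constant $c$ in Lemma \ref{global} for all $j$.
Given $\epsilon>0$, choose $R$ so that the event $\sum_jS_j<cR^2$ has probability at least $1-\epsilon$ for large $n$.
We work on this event, intersected with finitely many events that hold w.h.p.
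This suffices because $\epsilon$ is arbitrary.

\emph{Step 1: localization.}
Let
\[
D=\{\bt:|\theta_j-\theta_{0,j}|<Rn_j^{-1/2}\text{ for all }j\},
\]
whose closure lies in the interior of $\Theta^J$.
Summing Lemma \ref{global} over $j$ gives
\begin{equation}
\ell(\bt)-\ell(\bt_0)\ge cR^2-\sum_jS_j>0\qquad\text{for }\bt\notin D. \label{outside}
\end{equation}
By Lemma \ref{local}, $\ell$ is smooth and strictly convex on the closure of $D$, and $\nabla\ell_j=O_P(n_j^{1/2})$ uniformly there.
The oracle constraint is linear and is satisfied by $\bt_0$.
Therefore the cluster-wise estimator $\tilde\bt$ and the oracle estimator $\hat\bt$ exist, are unique, and lie in $D$.

\emph{Step 2: the weights.}
By Step 1, $|\tilde\gamma_j-\gamma_{0,j}|<Rn_j^{-1/2}$.
For $(j,k)\in E\setminus E_0$ this gives $|\tilde\gamma_j-\tilde\gamma_k|>\delta\ge a\lambda$, so $v_{j,k}=0$.
For $(j,k)\in E_0$ it gives $|\tilde\gamma_j-\tilde\gamma_k|\le a_1\lambda$ by (C5)(iii), so $v_{j,k}\ge a_0$.
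With $\TV(\bg)=\sum_{(j,k)\in E_0}|\gamma_j-\gamma_k|$, we thus have
\begin{equation}
\ell_F(\hat\bt)=\ell(\hat\bt),\qquad\ell_F(\bt)\ge\ell(\bt)+a_0\kappa\TV(\bg)\quad\text{for all }\bt. \label{penalty}
\end{equation}

\emph{Step 3: comparison.}
If $\bt\notin D$, then (\ref{outside}) and (\ref{penalty}) give $\ell_F(\bt)>\ell(\bt_0)\ge\ell(\hat\bt)=\ell_F(\hat\bt)$.

Now let $\bt\in D\setminus\{\hat\bt\}$, and put $g_j=\partial\ell(\hat\bt)/\partial\gamma_j$.
The likelihood equations of the oracle estimator are $\partial\ell(\hat\bt)/\partial\beta_j=0$ for every $j$ and $\sum_{j\in{\cal B}}g_j=0$ for every block ${\cal B}$.
Choose one vertex in each block, and let $j^*$ be the chosen vertex in the block of $j$.
A path in $E_0$ joins $j$ to $j^*$, so $|\gamma_j-\gamma_{j^*}|\le\TV(\bg)$.
Both $\hat\gamma_j$ and $\gamma_{j^*}$ are constant on blocks, so strict convexity gives
\[
\ell(\bt)-\ell(\hat\bt)>\sum_jg_j(\gamma_j-\hat\gamma_j)=\sum_jg_j(\gamma_j-\gamma_{j^*})\ge-\TV(\bg)\sum_j|g_j| .
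\]
If $j$ is not linked, its block is $\{j\}$ and $g_j=0$.
If $j$ is linked, then $g_j=O_P(n_j^{1/2})=o_P(\kappa)$ by (C5)(iv).
Hence, by (\ref{penalty}),
\[
\ell_F(\bt)-\ell_F(\hat\bt)>\Big(a_0\kappa-\sum_j|g_j|\Big)\TV(\bg)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{necessity}]
Step 1 above does not involve the penalty, so it applies here.
W.h.p.\ $\hat\gamma_2\ne\hat\gamma_3$ and $g_3=0$, so $\partial\ell_F(\hat\bt)/\partial\gamma_3=\pm\kappa v_{2,3}$.
Local minimality forces $v_{2,3}=0$, that is, $a\lambda\le|\tilde\gamma_2-\tilde\gamma_3|$.
This gives the first assertion.

Varying $\gamma_1$ alone, local minimality also forces $|g_1|\le\kappa v_{1,2}$.
For $j=1,2$ we have $|\nabla\ell_j(\hat\theta_j)|=|g_1|$ and $\nabla\ell_j(\tilde\theta_j)=0$.
By Lemma \ref{local}, there is thus a constant $c>0$ such that w.h.p.\ $|g_1|\ge2c\,m_n|\hat\gamma_j-\tilde\gamma_j|$ for $j=1,2$.
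Put $\Delta=m_n^{1/2}|\tilde\gamma_1-\tilde\gamma_2|$.
Since $\hat\gamma_1=\hat\gamma_2$, we obtain w.h.p.
\begin{equation}
c\,\Delta\le\kappa m_n^{-1/2}v_{1,2}\le\kappa m_n^{-1/2}I(\Delta<a\lambda m_n^{1/2}). \label{need}
\end{equation}

Because $m_n^{1/2}\alpha_j(w_j)\to0$, the derivation of (\ref{moments}) and the central limit theorem show that, in each cluster, $m_n^{1/2}(\hat\mu_0-\mu_0,\hat\mu_1-\mu_1)$ has a centered normal limit.
This limit is nonsingular, since $s\mapsto\int_0^sq$ is not affine.
The score (\ref{score}) is an invertible linear function of $(\hat\mu_0-\mu_0,\hat\mu_1-\mu_1)$, and Lemma \ref{local} gives $\tilde\theta-\theta_0=-{\cal I}^{-1}\nabla f(\theta_0)+o_P(m_n^{-1/2})$.
By independence of the clusters, $\Delta$ converges in distribution to the absolute value of a nondegenerate normal variable.
This limit has unbounded support, so (\ref{need}) can hold w.h.p.\ only if $\lambda m_n^{1/2}\to\infty$ and $\kappa m_n^{-1/2}\to\infty$.
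\end{proof}

\begin{thebibliography}{99}

\bibitem{dHF} de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem{DPR} Dombry, C., Padoan, S. A. and Rizzelli, S. (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional peaks-over-threshold method. arXiv:2310.06720 (numbering as in the 2025 revision).

\bibitem{D} Drees, H. (1998). On smooth statistical tail functionals. {\it Scandinavian Journal of Statistics}, {\bf 25}, 187--210.

\bibitem{DFH} Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. {\it Annals of Applied Probability}, {\bf 14}, 1179--1201.

\bibitem{E} Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space--time trend in extreme events. {\it Annals of Statistics}, {\bf 50}, 30--52.

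\bibitem{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it Journal of the American Statistical Association}, {\bf 96}, 1348--1360.

\bibitem{FXZ} Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. {\it Annals of Statistics}, {\bf 42}, 819--849.

\bibitem{G} Grimshaw, S. D. (1993). Computing maximum likelihood estimates for the generalized Pareto distribution. {\it Technometrics}, {\bf 35}, 185--191.

\bibitem{HW} Hosking, J. R. M. and Wallis, J. R. (1997). {\it Regional Frequency Analysis}. Cambridge University Press, Cambridge.

\bibitem{KFW} Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. {\it Journal of the American Statistical Association}, {\bf 110}, 175--194.

\bibitem{S} Smith, R. L. (1987). Estimating tails of probability distributions. {\it Annals of Statistics}, {\bf 15}, 1174--1207.

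\bibitem{T} Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. {\it Journal of the Royal Statistical Society, Series B}, {\bf 67}, 91--108.

\bibitem{V} Viallon, V., Lambert-Lacroix, S., Hoefling, H. and Picard, F. (2016). On the robustness of the generalized fused lasso to prior specifications. {\it Statistics and Computing}, {\bf 26}, 285--301.

\bibitem{W} Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it Annals of Mathematical Statistics}, {\bf 20}, 595--601.

\bibitem{YMK} Yoshida, T., Momoki, K. and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

\bibitem{Z} Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\it Annals of Statistics}, {\bf 38}, 894--942.

\end{thebibliography}

\end{document}
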